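# The Minimal Number of Integrations for the Calculation of Multivariate Normal Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many integrations are needed to obtain the $m$-variate normal distribution function from algebraic functions and exponentials. For ordinary multiple integrals the answer is $\lceil m/2\rceil$, so the reduction of Schläfli and Plackett is optimal. If an integrand may contain a product of two inner integrals, the answer is exactly $\lceil\log_2(m+2)\rceil-1$, and the order remains logarithmic for any fixed number of factors. The optimal formulas are explicit. In particular, when $\Phi$ and the arcsine are available, probabilities with arbitrary limits and covariances require only one-dimensional integrals up to dimension five, and two nested integrals up to dimension thirteen.

## 1. Introduction

Likelihoods of probit and sample selection models are built from multivariate normal (MVN) probabilities. These are easiest to calculate when they reduce to one-dimensional integrals. Such reductions were found by Owen (1956) and Drezner and Wesolowsky (1990) for the bivariate case, and by Plackett (1954), Steck (1958) and Drezner (1994) for the trivariate case; see Genz (2004). In higher dimensions, single integrals are known for special inputs, such as one-factor correlations (Curnow and Dunnett, 1962) or zero limits in dimensions four and five (Childs, 1967; Sun, 1988).

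For general inputs, Plackett (1954) extended a formula of Schläfli (1858) which removes two dimensions per integration. Given the univariate distribution function $\Phi$, it leaves $\lfloor m/2\rfloor$ nested quadratures. Gassmann (2003) implemented this method. Other deterministic methods use orthoschemes (Miwa et al., 2003), autoregressive sequences (Craig, 2008) or differential equations (Koyama and Takemura, 2015).

The **mnorm** package of Dolgikh and Potanin (2026) shows why these counts matter. It applies a 30-point rule for $m\le3$ and by default turns to the GHK simulator from $m=4$. Its authors trace the cost of five-dimensional gradients to this switch. This raises two questions. Do single integrals end at dimension three? And is $m/2$ the true number of integrations?

We show that single integrals reach further, and that the second answer depends on whether integrals may be multiplied. Plackett's count is optimal among all multiple integrals of algebraic-exponential functions. With products of two inner integrals the count falls to a logarithm, which we find exactly. To our knowledge, the formulas in dimensions four and five and the lower bounds are new. The upper bounds come from the reflection principle for Brownian motion. The lower bounds compare the differential equation of an arbitrary integral with the one produced by repeated differentiation of MVN probabilities.

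Section 2 collects the notation. Section 3 presents the single-integral formula. Section 4 defines the number of integrations and states the main theorem. Section 5 derives the formulas, and Section 6 proves that they are optimal.

## 2. Multivariate normal distribution

Let $X\sim\mathrm N(0,\Sigma)$ be an $m$-variate row vector with $\Sigma$ positive-definite. Denote its correlations by $\rho_{ij}=\rho_{ij}(\Sigma)$ and the standard normal density by $\phi$. We write
$$F(x;\Sigma)=\mathbb P(X\le x),\qquad L(x;\Sigma)=\mathbb P(X\ge x),\qquad V(\Sigma)=\mathbb P(X\ge0).$$
In dimension zero all three equal $1$. Rectangle probabilities, non-zero means and conditional probabilities reduce to $F$ by inclusion–exclusion and rational changes of the parameters.

For $S\subseteq\{1,\dots,m\}$, conditioning on $X_S=x_S$ gives the limits and the covariance matrix
$$x_{|S}=x_{-S}-x_S\Sigma_{S,S}^{-1}\Sigma_{S,-S},\qquad \Sigma_{|S}=\Sigma_{-S,-S}-\Sigma_{-S,S}\Sigma_{S,S}^{-1}\Sigma_{S,-S}.$$
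Conditioning in several steps gives the same result. Substituting $x=(x\Sigma^{-1})\Sigma$ shows that
$$x_{|S}\,(\Sigma_{|S})^{-1}=(x\Sigma^{-1})_{-S}.\tag{1}$$

We use the classical derivatives (Plackett, 1954; Dolgikh and Potanin, 2026, Lemma 5.6.1), where $i\ne j$:
$$\frac{\partial F}{\partial x_i}=f_{X_i}(x_i)F(x_{|i};\Sigma_{|i}),\qquad \frac{\partial F}{\partial\Sigma_{ij}}=f_{X_i,X_j}(x_i,x_j)F(x_{|ij};\Sigma_{|ij}).\tag{2}$$
Since $V$ depends only on the correlations, the second formula at $x=0$ gives Schläfli's identity
$$dV(\Sigma)=\frac1{2\pi}\sum_{i<j}V(\Sigma_{|ij})\,d\arcsin\rho_{ij}(\Sigma).\tag{3}$$
In particular,
$$V(\Sigma)=\frac1{2^m}+\frac1{2^{m-1}\pi}\sum_{i<j}\arcsin\rho_{ij}\qquad\text{for }m\le3.\tag{4}$$

Finally, put
$$\lambda=x\Sigma^{-1},\qquad a=\sqrt{x\Sigma^{-1}x^T},\qquad \Sigma(s)=\Sigma-s^{-2}x^Tx.$$
By the Cauchy–Schwarz inequality, $\Sigma(s)$ is positive-definite for $s>a$. The condition $\lambda>0$, understood componentwise, is familiar from the bounds of Savage (1962) on the multivariate Mills ratio.

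## 3. Examples

### 3.1. Probabilities in four and five dimensions

Suppose that $m\ge2$, the variances equal $1$, and $\lambda>0$. Lemma 5.2.2 shows that
$$L(x;\Sigma)=\frac1\pi\int_a^\infty\Phi(-s)\sum_{i\ne j}\psi_{ij}(s)\,V\big(\Sigma(s)_{|ij}\big)\,ds,\tag{5}$$
where
$$\psi_{ij}(s)=\frac{x_i(x_j-\rho_{ij}x_i)}{(s^2-x_i^2)\sqrt{(1-\rho_{ij}^2)s^2-x_i^2+2\rho_{ij}x_ix_j-x_j^2}}.$$

The probabilities inside (5) have dimension $m-2$, as in Plackett's formula, but their limits are zero. Hence for $m\le5$ they are given by (4), and (5) is a single integral of $\Phi$, arcsines and algebraic functions. The sign condition on $\lambda$ is removed in Section 5.

For a simple check, take four independent components and $x=(1,1,1,1)$. Then (5) reads
$$\Phi(-1)^4=\frac6{\pi^2}\int_2^\infty\frac{\Phi(-s)\arccos\big(1/(s^2-3)\big)}{(s^2-1)\sqrt{s^2-2}}\,ds,$$
and both sides are approximately $6.336\cdot10^{-4}$.

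### 3.2. Derivatives and Student probabilities

By (2), derivatives with respect to the limits and covariances involve probabilities of dimension at most $m-1$. Derivatives with respect to the variances follow by rescaling. Therefore the whole gradient requires only single integrals for $m\le6$.

Multiplying $x$ and $s$ by the same $\xi>0$ changes nothing in (5) except that $\Phi(-s)$ becomes $\Phi(-\xi s)$. Averaging over $\xi$ shows that (5) also holds for the multivariate Student distribution, with $\Phi$ replaced by the univariate Student distribution function.

## 4. Efficiency analysis

### 4.1. Depth and width

A real function is *semialgebraic* if its graph is described by finitely many polynomial equations and inequalities. This covers roots, matrix inverses and case distinctions. A *kernel* is a function $ge^h$ with $g$ and $h$ semialgebraic. Since $g$ may vanish outside an interval whose ends depend on the other variables, we can write all integrals over $\mathbb R$.

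An integral of depth one with parameter $\theta$ is $\int k(\theta,u)\,du$, where $k$ is a kernel. An integral of *depth* at most $d$ and *width* at most $b$ has the form
$$I(\theta)=\int k(\theta,u)\,I_1(\theta,u)\cdots I_r(\theta,u)\,du,\qquad 0\le r\le b,$$
where each $I_j$ has depth at most $d-1$ and width at most $b$. We require the expression to stay finite when every kernel is replaced by its absolute value. Thus depth counts nested quadratures, and width one gives ordinary multiple integrals.

A *formula* of depth $d$ and width $b$ is an identity
$$F(x;\Sigma)=G\big(\theta,I_1(\theta),\dots,I_n(\theta)\big),\qquad\theta=(x,\Sigma),$$
where $G$ is semialgebraic and the $I_j$ have depth at most $d$ and width at most $b$. Neither $n$ nor the degrees of the algebraic functions are restricted, and the integrals need not have any probabilistic meaning.

### 4.2. Minimal depth

Let $d_b(m)$ be the least depth of a formula of width $b$ that is valid on some non-empty open set of pairs $(x,\Sigma)$.

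**Theorem 4.2.1.** *For every $m\ge1$,*
$$d_1(m)=\left\lceil\frac m2\right\rceil,\qquad d_2(m)=\lceil\log_2(m+2)\rceil-1.$$
*Both values are attained by formulas valid for all $x$ and all positive-definite $\Sigma$. Moreover, for every $b\ge2$,*
$$\log_b\left(1+\frac{(b-1)m}2\right)\le d_b(m)\le d_2(m).$$

In practice, some integrals of depth one are library functions. Call $\Phi$, $\arcsin$, $\ln$ and Owen's function
$$T(y,z)=\frac1{2\pi}\int_0^z\frac{e^{-y^2(1+u^2)/2}}{1+u^2}\,du$$
*standard* when their arguments are semialgebraic, and count only the remaining quadratures.

**Corollary 4.2.2.** *Let every integrand consist of a kernel and at most two factors, each a standard function or an inner quadrature. Then $d\ge1$ nested quadratures suffice to calculate $F$ if and only if $m\le2^{d+2}-2$. For $m\le2^{d+2}-3$, the only standard functions needed are $\Phi$ and $\arcsin$.*

**Table 1.** Largest dimension covered by $d$ nested quadratures.

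| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| Plackett's reduction, using $\Phi$ | 3 | 5 | 7 | 9 |
| Corollary 4.2.2, using $\Phi$ and $\arcsin$ | 5 | 13 | 29 | 61 |
| Plackett's reduction, also using $T$ | 4 | 6 | 8 | 10 |
| Corollary 4.2.2, also using $T$ | 6 | 14 | 30 | 62 |

A logarithmic depth could also be deduced from Craig (2008), by conditioning each autoregressive sequence on its middle term. That argument covers $m\le2^d-1$ at depth $d$, which is half of the range in Theorem 4.2.1. With a single quadrature and $\Phi$ it again stops at $m=3$.

Both statements are proved in Section 6.3.

## 5. Formulas for the probabilities

### 5.1. Signs of the limits

We first reduce the problem to the case $\lambda\ge0$. For each $S$, choose a diagonal matrix $E_S$ of signs such that $x_S\Sigma_{S,S}^{-1}E_S\ge0$.

**Lemma 5.1.1.** *The probability $F(x;\Sigma)$ is an integer linear combination of the probabilities $L(x_SE_S;E_S\Sigma_{S,S}E_S)$, $S\subseteq\{1,\dots,m\}$. Each of them satisfies the condition $\lambda\ge0$, and the coefficients depend only on the chosen signs.*

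**Proof of Lemma 5.1.1.** The vector $\lambda$ of the term $S$ is $x_S\Sigma_{S,S}^{-1}E_S\ge0$.

Put $y_i=\mathbb I(X_i\le x_i)$. Almost surely, the indicator of $X_SE_S\ge x_SE_S$ is a product over $i\in S$ of factors $y_i$ or $1-y_i$. It therefore equals $\pm\prod_{i\in S}y_i$ plus an integer combination of products over proper subsets of $S$. This triangular system can be inverted over the integers. Solve it for $y_1\cdots y_m$ and take expectations. $\square$

### 5.2. Reduction to zero limits

The next lemma is the source of all our formulas.

**Lemma 5.2.1.** *If $\lambda\ge0$, then*
$$L(x;\Sigma)=2\int_a^\infty\phi(s)\,V\big(\Sigma(s)\big)\,ds.\tag{6}$$

**Proof of Lemma 5.2.1.** The case $x=0$ is clear. Otherwise put $\eta=X\lambda^T/a$ and $W=X-\eta x/a$. Then $\eta$ is standard normal and independent of $W$, and
$$\operatorname{Cov}(W)=\Sigma-a^{-2}x^Tx,\qquad W\lambda^T=0.$$

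Realize $\eta$ as the value $\beta_1$ of a standard Brownian motion $\beta$ independent of $W$. Let $\tau$ be the first time at which $\beta$ reaches $a$. We have
$$X-x=W+(\beta_1-a)\,x/a.$$
Since $\lambda\ge0$, the event $X\ge x$ implies $a(\beta_1-a)=(X-x)\lambda^T\ge0$, and hence $\tau\le1$.

Given $\tau$, on the event $\tau<1$, the strong Markov property gives $\beta_1-a\sim\mathrm N(0,1-\tau)$. So $X-x$ is conditionally normal with zero mean and covariance matrix
$$\Sigma-a^{-2}x^Tx+(1-\tau)a^{-2}x^Tx=\Sigma\big(a/\sqrt\tau\big).$$
Consequently,
$$L(x;\Sigma)=\mathbb E\Big[V\big(\Sigma(a/\sqrt\tau)\big)\,\mathbb I(\tau<1)\Big].$$
By the reflection principle, $\mathbb P(a/\sqrt\tau\ge s)=2\Phi(-s)$ for $s>0$. This gives (6). $\square$

**Lemma 5.2.2.** *Formula (5) holds if $m\ge2$, the variances equal $1$, and $\lambda>0$.*

**Proof of Lemma 5.2.2.** As $s\downarrow a$, the law $\mathrm N(0,\Sigma(s))$ converges weakly to the law of $W$. This vector lies in the hyperplane $w\lambda^T=0$, which meets the closed positive orthant only at the origin. Also, $W\ne0$ almost surely because $m\ge2$. Hence $V(\Sigma(s))\to0$, and integration by parts in (6) gives
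$$L(x;\Sigma)=2\int_a^\infty\Phi(-s)\,dV\big(\Sigma(s)\big).$$
Direct differentiation shows that
$$\frac d{ds}\arcsin\rho_{ij}\big(\Sigma(s)\big)=\frac d{ds}\arcsin\frac{s^2\rho_{ij}-x_ix_j}{\sqrt{(s^2-x_i^2)(s^2-x_j^2)}}=\psi_{ij}(s)+\psi_{ji}(s).$$
Substituting (3) yields (5). $\square$

In even dimensions we need a further formula, which extends that of Owen (1956).

**Lemma 5.2.3.** *Suppose that the variances equal $1$, $\lambda\ge0$ and $x\ne0$. Put $a_i=\big(x_{|i}(\Sigma_{|i})^{-1}x_{|i}^T\big)^{1/2}$. Then*
$$L(x;\Sigma)=\frac1\pi\sum_{i:\,x_i\ne0}\int_{a_i}^\infty\frac{x_i\,e^{-(x_i^2+s^2)/2}}{x_i^2+s^2}\,V\big(\Sigma_{|i}-s^{-2}x_{|i}^Tx_{|i}\big)\,ds.\tag{7}$$

**Proof of Lemma 5.2.3.** We have $L(tx;\Sigma)\le\mathbb P(X\lambda^T\ge ta^2)\to0$ as $t\to\infty$. Therefore (2) gives
$$L(x;\Sigma)=\sum_ix_i\int_1^\infty\phi(tx_i)\,L(tx_{|i};\Sigma_{|i})\,dt.$$
By (1), Lemma 5.2.1 applies to each conditional probability. After rescaling the integration variable, it reads
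$$L(tx_{|i};\Sigma_{|i})=2t\int_{a_i}^\infty\phi(ts)\,V\big(\Sigma_{|i}-s^{-2}x_{|i}^Tx_{|i}\big)\,ds.$$
It remains to change the order of integration and use
$$\int_1^\infty2t\,\phi(tx_i)\phi(ts)\,dt=\frac{e^{-(x_i^2+s^2)/2}}{\pi(x_i^2+s^2)}.\qquad\square$$

### 5.3. Iterated integrals

Let $k_1,\dots,k_r$ be kernels that are integrable in $s$ on $(\alpha,\beta)$ and may depend on parameters. A *chain of length $r$* is the integral
$$[k_1,\dots,k_r]_\alpha^\beta=\int_{\alpha<s_1<\dots<s_r<\beta}k_1(s_1)\cdots k_r(s_r)\,ds_1\cdots ds_r.$$
The empty chain equals $1$. Call a kernel *angular* if it has the form $\frac1{2\pi}\frac d{ds}\arcsin\rho(s)$, with $\rho$ semialgebraic and smooth in $s$, and $|\rho|<1$. Angular kernels are semialgebraic. They are integrable because $\rho$ is piecewise monotone.

**Lemma 5.3.1.** *For all $(x,\Sigma)$, the probability $F(x;\Sigma)$ is a polynomial with semialgebraic coefficients in either of the following families:*

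1. *chains of length at most $\lceil m/2\rceil$, whose kernels are angular or of the form $y\,e^{-(y^2+s^2)/2}/(y^2+s^2)$, with $y$ semialgebraic in $(x,\Sigma)$;*
2. *chains of length at most $\lfloor m/2\rfloor+1$, whose kernels are angular or equal to $\phi$.*

**Proof of Lemma 5.3.1.** Let $\Gamma(s)$, $\alpha<s<\beta$, be a smooth semialgebraic path of positive-definite $n\times n$ matrices with a positive-definite limit $\Gamma(\beta)$. For a sequence $p_1,\dots,p_r$ of disjoint pairs of indices, put $S_j=p_1\cup\dots\cup p_j$ and
$$k_j(s)=\frac1{2\pi}\frac d{ds}\arcsin\rho_{p_j}\big(\Gamma(s)_{|S_{j-1}}\big).$$
Integrate (3) from $s$ to $\beta$, and repeat this for each conditional probability that appears. The process stops when at most one index is left. It gives
$$V\big(\Gamma(s)\big)=\sum_{r=0}^{\lfloor n/2\rfloor}(-1)^r\sum_{p_1,\dots,p_r}V\big(\Gamma(\beta)_{|S_r}\big)\,[k_1,\dots,k_r]_s^\beta.\tag{8}$$

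First apply (8) to the segment from a given matrix $\Gamma$ to the identity matrix. It follows that every $n$-variate $V(\Gamma)$ is a linear combination of angular chains of length at most $\lfloor n/2\rfloor$. This settles the case $x=0$ and the coefficients $V(\Gamma(\beta)_{|S_r})$ in (8).

By Lemma 5.1.1 and standardization, it now suffices to treat $L(x;\Sigma)$ with unit variances, $\lambda\ge0$ and $x\neq0$, in dimensions up to $m$. Apply (8) with $\beta=\infty$ to the paths in (7). The outer integration adds one kernel to each chain, so the lengths are at most $\lfloor(m-1)/2\rfloor+1=\lceil m/2\rceil$. This proves the first claim. Applying (8) to the path in (6) proves the second.

All case distinctions are semialgebraic. Where a chain is not used, we set its kernels to zero. $\square$

The last step is to split a chain in the middle. Caron-Huot and Henn (2014) used this device for Feynman integrals.

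**Lemma 5.3.2.** *A chain of length $r\ge1$ is an integral of width one and depth $r$. If $r\le2^d-1$, it is also an integral of width two and depth at most $d$.*

**Proof of Lemma 5.3.2.** For any $j$, Fubini's theorem gives
$$[k_1,\dots,k_r]_\alpha^\beta=\int_\alpha^\beta k_j(s)\,[k_1,\dots,k_{j-1}]_\alpha^s\,[k_{j+1},\dots,k_r]_s^\beta\,ds.\tag{9}$$
The choice $j=1$ proves the first claim by induction. For $j=\lceil r/2\rceil$, both inner chains have length at most $2^{d-1}-1$, which proves the second. $\square$

## 6. Bounds

We restrict a formula to the ray $t\mapsto(tx,\Sigma)$ and study the resulting differential equations over $\mathbb K=\mathbb C(t)$.

A *differential module* is a finite-dimensional $\mathbb K$-vector space with an action of $d/dt$. It has *at most $n$ layers* if there are submodules $0=M_0\subseteq M_1\subseteq\dots\subseteq M_n=M$ whose successive quotients are semisimple, that is, direct sums of simple modules. This property passes to submodules, quotients and finite direct sums. An analytic function $f$ has at most $n$ layers if the $\mathbb K$-span of $f,f',f'',\dots$ is such a module.

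We will show that an $N$-fold integral has at most $2N+1$ layers, while $F$ cannot be obtained from functions with $m$ layers.

### 6.1. Integrals of a given dimension

We use standard facts on semialgebraic sets (Bochnak et al., 1998) and on $\mathcal D$-modules (Hotta et al., 2008), together with the following theorem.

**Semisimplicity theorem** (Mochizuki, 2011, Section 19.4). *Let $\pi$ be a morphism of smooth complex projective varieties, and let $\mathcal N$ be a semisimple holonomic algebraic $\mathcal D$-module on its source. Then every cohomology module $\mathcal H^j\pi_+\mathcal N$ of the direct image is semisimple.*

The conclusion also holds over a Zariski open subset of the target, since simple holonomic modules have simple minimal extensions.

**Lemma 6.1.1.** *Let $g$ and $h$ be semialgebraic. Suppose that*
$$I(t)=\int_{\mathbb R^N}g(t,u)\,e^{h(t,u)}\,du$$
*converges absolutely for all $t$ in an open interval $U$. Then, on some subinterval, $I$ is analytic and has at most $2N+1$ layers.*

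The first two steps below follow the treatment of convergent periods by Belkale and Brosnan (2003). The filtration in the third step is the weight filtration of Deligne (1971), twisted by $e^h$.

**Proof of Lemma 6.1.1.** We shrink $U$ whenever necessary.

*Step 1: normal crossings.* By cell decomposition, $I$ is a finite sum of integrals over the fibres of connected open semialgebraic sets $D\subseteq U\times\mathbb R^N$, on which $g\ne0$ and $h$ are analytic and algebraic. It suffices to treat one such set.

The graph of $(g,h)$ over $D$ is Zariski dense in an irreducible real variety of dimension $N+1$. By resolution of singularities (Hironaka, 1964), this variety has a smooth projective model $Y$ with a simple normal crossing divisor $Z$ such that:

- $t$ and $h$ extend to morphisms $Y\to\mathbb P^1$;
- $Z$ contains the poles of $h$, and the zeros and poles of $g\,dt\wedge du_1\wedge\dots\wedge du_N$;
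- up to a set of lower dimension, $D$ is a union of connected components of $Y(\mathbb R)\setminus Z$.

Remove finitely many values of $t$, so that $Y$ and all intersections of components of $Z$ are smooth over the remaining open set $C\subseteq\mathbb A^1$. From now on, $Y$ denotes the part over $C$, and $U\subseteq C$. At most $N$ components of $Z$ pass through any point.

Consider the relative form $\omega=g\,du_1\wedge\dots\wedge du_N$. Divide the components of $Z$ into three groups. The group $P$ consists of the poles of $h$, the group $A$ of the other poles of $\omega$, and the group $B$ of the rest. We use the same letters for the unions of these groups.

*Step 2: the boundary.* Let $y$ be a point of the closure of $D$ over $U$. Choose real analytic coordinates $(t,z_1,\dots,z_N)$ in which the components of $Z$ through $y$ are hyperplanes $z_i=0$. Near $y$, the set $D$ is a union of orthants cut out by these hyperplanes, and $\omega$ is a Laurent monomial times a unit times $dz$.

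If $y\in P$, then $h=c\,z^{-\kappa}$, where $c$ is a unit and $\kappa_i>0$ exactly for the components of $P$. Absolute convergence forces $h<0$ on each orthant of $D$. So on $D$ the function $e^h$ vanishes to infinite order along $P$.

Moreover, $y\notin A$. Otherwise some nearby boundary point of $D$, in the same fibre, would lie on a component of $A$ and on no other component of $Z$. There $e^h$ is continuous and positive while $\omega$ has a pole, so the integral would diverge.

*Step 3: a module with $2N+1$ layers.* Work over $\mathbb C$. Let $H$ be a component of $Z$ with local equation $z$. Denote by $\mathcal O(*H)$ the functions with poles on $H$. Denote by $\mathcal O(!H)$ the quotient of $\mathcal D$ by the left ideal generated by the vector fields tangent to $H$. Its generator $1_H$ satisfies the equations of the Heaviside function of $z$. With $\delta_H$ the direct image of $\mathcal O_H$, there are exact sequences
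$$0\to\mathcal O\to\mathcal O(*H)\to\delta_H\to0,\qquad 0\to\delta_H\to\mathcal O(!H)\to\mathcal O\to0.$$
Put $\mathcal E=\mathcal O(*P)e^h$ and
$$\mathcal M=\mathcal E\otimes\bigotimes_{H\in A}\mathcal O(*H)\otimes\bigotimes_{H\in B}\mathcal O(!H),$$
with tensor products over $\mathcal O$.

In the two sequences, assign degree $0$ to $\mathcal O$, degree $1$ to $\delta_H$ for $H\in A$, and degree $-1$ to $\delta_H$ for $H\in B$. The module $\mathcal E$ is flat over $\mathcal O$, and locally the other factors involve different coordinates. Hence total degree defines an increasing filtration of $\mathcal M$ with quotients
$$\operatorname{gr}_w\mathcal M=\bigoplus_{\substack{A'\subseteq A,\ B'\subseteq B\\|A'|-|B'|=w}}\mathcal E\otimes\delta_{Y(A',B')}.$$
Here $Y(A',B')$ is the intersection of the components in $A'\cup B'$. These intersections are empty unless $-N\le w\le N$.

We claim that each summand is semisimple. By Kashiwara's equivalence, it suffices to show that $\mathcal O(*P)e^h$ is simple on each connected component of $Y(A',B')$. Away from $P$ it is a connection of rank one. A non-zero submodule therefore agrees with it away from $P$, and near each point of $P$ contains $z^\nu e^h$ for some monomial $z^\nu$ in the equations of $P$. If $\kappa_1>0$, then
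$$z_1\partial_{z_1}\big(z^\nu e^h\big)=\big(\nu_1z^\kappa+z_1\partial_{z_1}c-\kappa_1c\big)\,z^{\nu-\kappa}e^h,$$
and the bracket is a unit. Repeating this produces poles of every order, so the submodule is the whole module. This proves the claim.

Let $M$ be the generic fibre of $\mathcal H^0t_+\mathcal M$. The filtration of $\mathcal M$ induces one on $M$. By the long exact sequences, its quotients are subquotients of the generic fibres of $\mathcal H^0t_+\operatorname{gr}_w\mathcal M$. These are semisimple by Mochizuki's theorem. Hence $M$ has at most $2N+1$ layers.

*Step 4: the integral is a solution.* Since $t$ is smooth, $\mathcal H^0t_+\mathcal M$ is the $N$-th relative de Rham cohomology of $\mathcal M$, with its Gauss–Manin connection. Write $\mathbf 1=\bigotimes_{H\in B}1_H$. The global section $\omega e^h\otimes\mathbf 1$ has top degree, so it defines a cohomology class.

On the real points of $Y$ over $U$, consider the rule
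$$fe^h\otimes\mathbf 1\longmapsto fe^h\,\mathbb I_D,$$
where $f$ may have poles on $A\cup P$ and the fibres of $D$ are oriented by $du$. By Step 2, the contribution of each orthant is a smooth function, namely $fe^h$ extended by zero across $P$, times Heaviside functions of the equations of $B$.

Extension by zero across $P$ commutes with differentiation, and the Heaviside functions satisfy the defining equations of the $1_H$. By the Leibniz rule, our rule thus extends locally to a $\mathcal D$-linear map from $\mathcal M$ to distributions twisted by the orientation sheaf. The sections $fe^h\otimes\mathbf 1$ generate $\mathcal M$, so the local maps agree on overlaps.

We obtain a map from the relative de Rham complex of $\mathcal M$ to the complex of relative currents, whose terms are fine sheaves. Integration over the compact real fibres annihilates exact currents and commutes with $d/dt$. This gives a $\mathcal D$-linear map from $\mathcal H^0t_+\mathcal M$ to distributions on $U$, which sends the class of $\omega e^h\otimes\mathbf 1$ to $I$.

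By Step 2, $I$ is continuous. It satisfies a linear differential equation over $\mathbb K$, so it is analytic away from the singular points of that equation. The module it generates is a quotient of a submodule of $M$. $\square$

### 6.2. Distribution function

For $j\notin S$, define the standardized conditional limit
$$\ell_{j,S}=(x_{|S})_j\big/\sqrt{(\Sigma_{|S})_{jj}}.$$
Call $(x,\Sigma)$ *generic* if the numbers $\ell_{j,S}^2$ are non-zero and pairwise distinct.

Generic pairs are dense. Indeed, put $S'=S\cup\{j\}$. By (1), the linear form $\ell_{j,S}$ in $x$ is proportional to the entry $j$ of $x_{S'}\Sigma_{S',S'}^{-1}$. If $\Sigma$ has unit variances and all correlations equal to $1/2$, this form involves exactly the variables in $S'$. The forms with the same $S'$ are linearly independent. So no two of the forms are proportional, and the $\ell_{j,S}^2$ are distinct non-zero rational functions of $(x,\Sigma)$.

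We use the Galois correspondence for Picard–Vessiot extensions, and the fact that semisimple modules give completely reducible representations of the Galois group (van der Put and Singer, 2003, Chapters 1 and 2).

**Lemma 6.2.1.** *Let $(x,\Sigma)$ be generic. Let $I_1,\dots,I_n$ be analytic on a common interval, each with at most $m$ layers. Then $f(t)=F(tx;\Sigma)$ is transcendental over $\mathbb K(I_1,\dots,I_n)$.*

**Proof of Lemma 6.2.1.** All fields below consist of meromorphic germs at a point where the differential equations of the $I_j$ are non-singular.

*Step 1: expansion in words.* Regard the pairs $c=(j,S)$ as letters, and put $e_c(t)=\ell_c\,\phi(t\ell_c)$. By (2), the functions $f_S(t)=F(tx_{|S};\Sigma_{|S})$ satisfy
$$f_S'=\sum_{j\notin S}e_{(j,S)}\,f_{S\cup\{j\}},\qquad f_\emptyset=f,\qquad f_{\{1,\dots,m\}}=1.$$
For words $w$, define $J_\emptyset=1$ and $J_{cw}(t)=\int_0^te_cJ_w$. Repeated integration gives
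$$f=\sum_{|w|\le m}\gamma_wJ_w\tag{10}$$
with constant coefficients. A word of length $m$ has coefficient $1$ if it equals
$$(j_1,\emptyset)\,(j_2,\{j_1\})\cdots(j_m,\{j_1,\dots,j_{m-1}\})$$
for some permutation $j_1,\dots,j_m$, and coefficient $0$ otherwise.

*Step 2: the Galois group.* Let $\mathbb F$ be generated over $\mathbb K$ by the $e_c$, and let $\mathbb L$ be generated over $\mathbb F$ by the $J_w$ with $|w|\le m$. Both are Picard–Vessiot extensions of $\mathbb K$. For $\mathbb L$, note that $1,J_{c_1},\dots,J_{c_1\cdots c_r}$ form a basis of solutions of
$$\partial\,e_{c_r}^{-1}\,\partial\cdots e_{c_1}^{-1}\,\partial\,y=0,\qquad\partial=d/dt,$$
and that the monic form of this equation has polynomial coefficients. So $\mathcal U=\operatorname{Gal}(\mathbb L/\mathbb F)$ is a normal subgroup of $\operatorname{Gal}(\mathbb L/\mathbb K)$.

Consider $\mathbf J=\sum_wJ_w\,w$ in the algebra of non-commutative polynomials in the letters, truncated above degree $m$. It satisfies $\mathbf J'=\big(\sum_ce_c\,c\big)\mathbf J$. Hence for $\sigma\in\mathcal U$ we have $\sigma\mathbf J=\mathbf JR_\sigma$, where $R_\sigma$ has constant coefficients and constant term $1$. The map $\sigma\mapsto R_\sigma$ is an injective homomorphism of algebraic groups. In particular, $\mathcal U$ is unipotent.

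The linear parts of the $R_\sigma$ form a vector space, and we claim that it contains every letter. Otherwise some non-trivial combination $\sum_c\alpha_cJ_c$ is fixed by $\mathcal U$ and thus lies in $\mathbb F$. Then the combinations $\sum_c\alpha_ce_c$ with an antiderivative in $\mathbb F$ form a non-zero space, which is stable under $\operatorname{Gal}(\mathbb F/\mathbb K)$.

This group acts on the $e_c$ by distinct characters, because genericity gives $e_c/e_{c'}\notin\mathbb K$ for $c\ne c'$. So the space contains some $e_c$. Then $\Phi$ is elementary, which contradicts Liouville's theorem (Rosenlicht, 1972). This proves the claim.

*Step 3: a commutator that moves $f$.* Put $c_i=(i,\{1,\dots,i-1\})$. Choose $\sigma_i\in\mathcal U$ such that $R_{\sigma_i}$ has linear part $c_i$. The nested group commutator
$$\sigma=[\sigma_1,[\sigma_2,\dots,[\sigma_{m-1},\sigma_m]\dots]]$$
has $R_\sigma=1+\zeta$, where $\zeta$ is the corresponding nested Lie bracket of $c_1,\dots,c_m$. For $m=1$ we take $\sigma=\sigma_1$. Since $\zeta$ has degree $m$, we get $\sigma\mathbf J=\mathbf J+\zeta$.

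The polynomial $\zeta$ is a combination of rearrangements of $c_1\cdots c_m$, in which $c_1\cdots c_m$ itself has coefficient $1$. No other rearrangement occurs in (10), because there a letter $(j,S)$ can only occupy position $|S|+1$. Therefore
$$\sigma f=f+1.$$

*Step 4: the commutator fixes the $I_j$.* Adjoin to $\mathbb L$ all solutions of the minimal equations of the $I_j$. Let $\mathcal G$ be the Galois group of the resulting field over $\mathbb K$, and let $\mathcal R$ be its unipotent radical. The surjection $\mathcal G\to\operatorname{Gal}(\mathbb L/\mathbb K)$ maps $\mathcal R$ onto the unipotent radical of the target, which contains $\mathcal U$. Lift each $\sigma_i$ to $\mathcal R$, and let $\tilde\sigma$ be the nested commutator of the lifts.

The solution space of the equation of $I_j$ has a $\mathcal G$-stable filtration of length $m$ with completely reducible quotients. The group $\mathcal R$ acts trivially on these quotients. So for each lift $r$, the operator $r-1$ lowers the filtration by one step, and $\tilde\sigma-1$ lowers it by $m$ steps. Hence $\tilde\sigma$ fixes every $I_j$.

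On the other hand, $\tilde\sigma^kf=f+k$ for all integers $k$. Thus $f$ has infinitely many conjugates over $\mathbb K(I_1,\dots,I_n)$, and it is transcendental over this field. $\square$

### 6.3. Minimal depth

**Proof of Theorem 4.2.1.** Lemmas 5.3.1 and 5.3.2 give formulas valid for all $(x,\Sigma)$. They have width one and depth $\lceil m/2\rceil$, or width two and depth $d$ whenever $\lceil m/2\rceil\le2^d-1$. The latter condition is $m\le2^{d+1}-2$. This proves the upper bounds.

Conversely, suppose that a formula of depth $d$ and width $b$ holds on an open set. By Fubini's theorem, each of its integrals is an absolutely convergent $N$-fold integral of a kernel, where
$$N=1+b+\dots+b^{d-1}.$$
Integrals with fewer variables are padded with integrations over $[0,1]$.

Choose a generic $(x,\Sigma)$ in the open set, and restrict the formula to $(tx,\Sigma)$ with $t$ near $1$. By Lemma 6.1.1, on some interval all the integrals $I_j(t)$ are analytic and have at most $2N+1$ layers.

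Since $G$ is semialgebraic, there is a finite family of polynomials with the following property. For each $t$, some member $Q$ of the family gives a non-zero polynomial $Q(t,I_1(t),\dots,I_n(t),\cdot)$ that vanishes at $f(t)=F(tx;\Sigma)$. One member serves for uncountably many $t$. By analyticity, it gives a non-trivial algebraic equation for $f$ over $\mathbb K(I_1,\dots,I_n)$.

Lemma 6.2.1 now forces $2N+1>m$, that is,
$$m\le2\,(1+b+\dots+b^{d-1}).$$
For $b=1$ this is $m\le2d$. For $b=2$ it is $m\le2^{d+1}-2$. For general $b\ge2$ it is the stated logarithmic bound. $\square$

**Proof of Corollary 4.2.2.** Each standard function is an integral of depth one. So $d$ nested quadratures of the stated kind give a formula of depth $d+1$ and width two. By Theorem 4.2.1, this requires $m\le2^{d+2}-2$.

Conversely, all kernels in Lemma 5.3.1 have standard antiderivatives, so chains of length one need no quadrature. By (9) and induction, chains of length at most $2^{d+1}-1$ need at most $d$ nested quadratures.

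The first family of Lemma 5.3.1 therefore covers $m\le2^{d+2}-2$. The second family uses only $\Phi$ and $\arcsin$. It applies when $\lfloor m/2\rfloor+1\le2^{d+1}-1$, that is, when $m\le2^{d+2}-3$. $\square$

## 7. Conclusion

We have found the exact number of integrations needed for the MVN distribution function in two settings. Ordinary multiple integrals require $\lceil m/2\rceil$, so Plackett's reduction cannot be improved within that class. Products of two inner integrals reduce the depth to $\lceil\log_2(m+2)\rceil-1$. In low dimensions, formula (5) extends one-dimensional quadrature from trivariate to five-variate probabilities, and to the gradients of six-variate probabilities.

These results concern depth and not running time. The number of terms in our formulas grows quickly with $m$, and we have not compared them numerically with methods that share one grid among all levels of a recursion. We also leave open whether a depth independent of $m$ is possible when the width is unrestricted. Theorem 4.2.1 shows that the width would then have to grow at least as a power of $m$.
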